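\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{A Short Proof of the 4-Approximation Guarantee for Sampling and Transmission With Delayed Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a single-source status update system in which a sampler and a transmitter, each with its own average-rate budget, inform a monitor over an i.i.d.\ erasure channel. Acknowledgments return after delays that are independent of the channel but otherwise arbitrary. Banerjee and Ulukus showed that a mixture of four threshold policies, driven by the conditional mean of the age, meets both budgets and has at most four times the optimal average age. Their proof imports two lower bounds from two single-constraint problems with instantaneous feedback. We give a short, self-contained proof based on one auxiliary variable, which equals the age of the transmitted packet in a transmission slot and the age of the monitor in an idle slot. A linear recursion ties this variable to the age of the monitor. The threshold rule bounds its mean from above, and a union bound limits how often it can be small under any feasible policy. No auxiliary control problem, renewal argument, or second moment of the age is needed. We recover the full guarantee, including its additive terms, with half a slot to spare.
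\end{abstract}

\section{Introduction}
In remote monitoring and control, the value of an update depends on how recently it was generated, and the age of information is the usual measure of this \cite{survey}. Taking a measurement and sending it draw on different resources, so it is natural to give the two operations separate budgets. In each slot the sender may then wait, resend its stored packet, or pay for a new one. If acknowledgments are late, it has to choose without knowing the age of the monitor.

In this work, we revisit this problem for one source and an i.i.d.\ erasure channel with success probability $q$. The sampling rate is limited to $f_s$ and the transmission rate to $f_r$. The feedback delays may have any joint distribution, provided that they are independent of the channel.

In the literature, each budget has been studied on its own under instantaneous feedback. With a sampling budget only, a mixture of two equidistant-sampling policies is optimal \cite{equidistant}. With a transmission budget only, a randomized threshold policy is optimal \cite{ceran}, and a closed-form lower bound for several users is given in \cite{ceran2}; see also \cite[Remark~3]{zhu}. A common route to lower bounds is to express the age through the intervals between deliveries and apply Jensen's inequality, as in \cite{kadota}. For delayed or missing feedback, \cite{zhao,zhu} schedule according to the conditional mean of the age and analyze the resulting policies by Lyapunov drift.

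Banerjee and Ulukus treated the two budgets jointly, for instantaneous feedback in \cite{instant} and for delayed feedback in \cite{delayed}. The main guarantee of the latter paper, \cite[Theorem~1]{delayed}, is that an explicit policy $\pi_{d,4}$ is feasible and that its average age is at most
\begin{align}\label{eq:known}
4\Delta_d^*-\frac1q-\frac{(1-q)f_r}{q},
\end{align}
where $\Delta_d^*$ is the optimal average age. The proof there, which is the only one we know of, has two parts. A drift analysis of the age estimate bounds the performance of the policy. Then $\Delta_d^*$ is compared with the instantaneous-feedback optimum, and two lower bounds on that optimum are quoted from \cite{instant}, where they come from the sampling-only and the transmission-only problems.

We derive both parts from one recursion. We introduce the \emph{offered age} $h(t)$, which is the age of the packet on the channel if there is one, and the age of the monitor otherwise. Under every policy, the expected age of the monitor is an exponentially weighted average of the past values of $\E[h(t)]$, shifted by $1/q$, up to a transient. The offered age can be at most $k$ only if a sample was taken recently, and only if a transmission is under way or has recently succeeded. Counting these events gives both lower bounds at once, directly in the delayed-feedback system. This count replaces the two single-constraint problems and is the main simplification. The recursion also reduces the age bound for the policy to a one-line induction.

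The model, the policy, and the plan of adding two lower bounds are due to \cite{delayed}. So are the spacing and telescoping arguments for the two rates, which we keep in a shorter form. Formulas that split the age into a sampling term and a channel term are known when packets are generated by an exogenous process; see \cite[Theorem~3]{najm} and \cite[Proposition~3]{zhao}. The offered age extends such a split to adaptive policies that may idle. The separate results of \cite{delayed} on evaluating and optimizing policies under a fixed delay are outside the scope of this paper.

\section{System Model and Problem Formulation}
We use the model of \cite{delayed}. Slots are indexed by $t=1,2,\ldots$, and the transmitter, which is initially empty, can store one packet. At the start of slot $t$, the sampler may generate a packet ($a_s(t)=1$), which replaces the stored one. If the transmitter then holds a packet, it may send it ($a_r(t)=1$). The action variables are zero otherwise. A packet sent in slot $t$ reaches the monitor at the end of that slot if and only if $Z(t)=1$, where the $Z(t)$ are i.i.d.\ Bernoulli variables with mean $q\in(0,1]$.

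A packet generated in slot $\sigma$ has age $t-\sigma$ in slot $t$. The age of the monitor, $v(t)$, is the age of the freshest packet delivered before slot $t$, and $v(t)=t$ if there is no such packet. In particular, $v(1)=1$ and $1\le v(t)\le t$.

The ACK or NACK for slot $t$, labeled with that slot, reaches the sender at the end of slot $t+d(t)$. The delays $d(t)\in\mathbb{N}_0$ form an arbitrary process independent of $\{Z(t)\}$. A stored packet is removed only when it is replaced or when an ACK for it arrives. Let $\I(t)$ be the information of the sender at the start of slot $t$. It consists of the past actions, the feedback received so far, and any private randomization, which is independent of the channel and the delays. A policy $\pi$ chooses $a_s(t)$ and $a_r(t)$ as functions of $\I(t)$. Both $\I(t)$ and $v(t)$ are determined by $Z(1),\ldots,Z(t-1)$, the delays, and the randomization. Therefore,
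\begin{align}\label{eq:indep}
Z(t)\ \text{is independent of}\ \big(\I(t),v(t)\big).
\end{align}
We suppress the dependence of these processes on $\pi$.

For a horizon $T$, the average age and the two rates are
\begin{align}
\Delta_d(\pi;T)=\frac1T\sum_{t=1}^T\E[v(t)],\qquad
\nu_{j,d}(\pi;T)=\frac1T\sum_{t=1}^T\E[a_j(t)],\quad j\in\{s,r\}.
\end{align}
Their limits superior as $T\to\infty$ are written $\Delta_d(\pi)$ and $\nu_{j,d}(\pi)$. Given $f_s,f_r\in(0,1]$, the problem is
\begin{align}\label{eq:problem}
\Delta_d^*=\inf_{\pi}\ \Delta_d(\pi)\qquad\text{s.t.}\qquad \nu_{s,d}(\pi)\le f_s,\quad \nu_{r,d}(\pi)\le f_r.
\end{align}
A policy that meets both constraints is called feasible.

\section{Delayed Feedback Policy Design}
Let $\hat v(t)=\E[v(t)\mid\I(t)]$ be the minimum mean-squared error (MMSE) estimate of the age. It involves only decisions made before slot $t$, so it can be used to make the decision in slot $t$. A closed form for $\hat v(t)$ is given in \cite{delayed}, but we will not need it.

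For positive integers $W$ and $R$, the $(W,R)_d$ policy of \cite{delayed} does nothing while $\hat v(t)<W$ and transmits whenever $\hat v(t)\ge W$. In a transmission slot, it resends the stored packet if it has one of age less than $R$. Otherwise, it takes a new sample and sends that.

For an arbitrary policy, we define the \emph{offered age}
\begin{align}
h(t)=\begin{cases}
\text{the age of the packet sent in slot } t, & a_r(t)=1,\\
v(t), & a_r(t)=0.
\end{cases}
\end{align}
A transmitted packet is always the newest sample. Hence, whether or not slot $t$ is idle, $v(t+1)=h(t)+1$ if $Z(t)=1$, and $v(t+1)=v(t)+1$ if $Z(t)=0$. Since $h(t)$ is a function of $\I(t)$ and $v(t)$, (\ref{eq:indep}) gives
\begin{align}\label{eq:key}
\E[v(t+1)]=1+q\,\E[h(t)]+(1-q)\,\E[v(t)].
\end{align}
The next two lemmas follow by bounding $h(t)$ in (\ref{eq:key}) from above and from below, respectively. The first is a finite-horizon form of \cite[Lemma~1]{delayed}.

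\begin{lemma}\label{lem:upper}
Let $\pi=(W,R)_d$ with $W\ge R$. For every $T\ge1$,
\begin{align}
\nu_{s,d}(\pi;T)\le\frac1R,\qquad
\nu_{r,d}(\pi;T)\le\frac1{q(W-R+1)},\qquad
\Delta_d(\pi;T)\le W+\frac1q.
\end{align}
\end{lemma}

See Appendix~\ref{app:proofs} for the proof.

\begin{lemma}\label{lem:lower}
The optimal value of (\ref{eq:problem}) satisfies
\begin{align}\label{eq:series}
\Delta_d^*\ge\frac1q+\sum_{k=0}^{\infty}\Big(1-\min\big\{(k+1)f_s,\ (1+kq)f_r\big\}\Big)^+.
\end{align}
In particular,
\begin{align}\label{eq:two}
2\Delta_d^*\ge\frac1{f_s}+\frac2q-1
\qquad\text{and}\qquad
2\Delta_d^*\ge\frac1{qf_r}+\frac{(1-q)f_r}{q}+1.
\end{align}
\end{lemma}

See Appendix~\ref{app:proofs} for the proof.

The second inequality in (\ref{eq:two}) is the transmission-only bound of \cite{instant}, which is also the single-user case of the bound in \cite{ceran2}. The first is the sampling-only bound of \cite{instant} without its correction for integer sampling periods.

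We now describe the policy $\pi_{d,4}$ of \cite{delayed}. At $t=1$, it draws two independent random integers such that
\begin{align}
R&\in\big\{\lfloor 1/f_s\rfloor,\lceil 1/f_s\rceil\big\}, & \E[1/R]&=f_s,\label{eq:R}\\
Q&\in\big\{\lfloor 1/(qf_r)\rfloor,\lceil 1/(qf_r)\rceil\big\}, & \E[1/Q]&=qf_r.\label{eq:Q}
\end{align}
These conditions determine the two distributions. The policy then follows $(R+Q-1,R)_d$ forever.

\begin{theorem}\label{th:main}
Let $q,f_s,f_r\in(0,1]$, and let the feedback delays be any process independent of the channel. For every $T\ge1$, we have $\nu_{s,d}(\pi_{d,4};T)\le f_s$, $\nu_{r,d}(\pi_{d,4};T)\le f_r$, and
\begin{align}\label{eq:main}
\Delta_d(\pi_{d,4};T)\le4\Delta_d^*-\frac1q-\frac{(1-q)f_r}{q}-\frac12.
\end{align}
Consequently, $\pi_{d,4}$ is feasible, and $\Delta_d(\pi_{d,4})$ is at most the right-hand side of (\ref{eq:main}), which is less than $4\Delta_d^*$.
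\end{theorem}

See Appendix~\ref{app:proofs} for the proof.

Theorem~\ref{th:main} contains the guarantee (\ref{eq:known}). The extra half slot comes only from treating the rounding of $R$ and $Q$ in the same way.

\section{Conclusion}
We gave a self-contained proof of the $4$-approximation guarantee of \cite{delayed} for an i.i.d.\ erasure channel whose feedback delays are independent of the channel. The performance of the threshold policies and the lower bounds on the optimum both follow from the recursion (\ref{eq:key}) for the offered age. The delays never enter the calculations, which explains why the guarantee does not depend on their distribution. We have not addressed whether the factor $4$ can be reduced.

\appendices
\section{Proofs of Lemma~\ref{lem:upper}, Lemma~\ref{lem:lower}, and Theorem~\ref{th:main}}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:upper}}
\begin{proof}
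Suppose that a sample is taken in slot $t$. Let $\sigma$ be the previous sampling slot, with $\sigma=0$ if there is none. If a packet is stored at the start of slot $t$, the replacement rule requires $t-\sigma\ge R$. Otherwise, either $\sigma=0$ or the packet from slot $\sigma$ has been acknowledged. The sender then knows that $v(t)=t-\sigma$, so $t-\sigma=\hat v(t)\ge W\ge R$. Thus, at most $T/R$ samples are taken in the first $T$ slots.

Next, let $\hat h(t)=\E[h(t)\mid\I(t)]$. In an idle slot, $\hat h(t)=\hat v(t)<W$. In a transmission slot, $\hat h(t)\le R-1$ and $\hat v(t)\ge W$. In both cases,
\begin{align}\label{eq:hupper}
\hat h(t)\le W\qquad\text{and}\qquad \hat h(t)\le\hat v(t)-(W-R+1)\,a_r(t).
\end{align}
We take expectations and substitute each inequality into (\ref{eq:key}). The first gives $\E[v(t+1)]\le1+qW+(1-q)\E[v(t)]$. Since $v(1)=1$, induction yields $\E[v(t)]\le W+1/q$ for all $t$. The second gives
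\begin{align}
q(W-R+1)\,\E[a_r(t)]\le1+\E[v(t)]-\E[v(t+1)].
\end{align}
Summed over $t=1,\ldots,T$, the right-hand side equals $T+1-\E[v(T+1)]\le T$, which proves the bound on the transmission rate.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lower}}
\begin{proof}
Fix a feasible policy $\pi$ with $\Delta_d(\pi)<\infty$. For a nonnegative process $x$, write $\langle x\rangle=\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\E[x(t)]$. This average is superadditive and is unchanged by a shift of one slot. Hence, (\ref{eq:key}) gives $\langle v\rangle\ge1+q\langle h\rangle+(1-q)\langle v\rangle$. As $\langle v\rangle\le\Delta_d(\pi)<\infty$, we obtain
\begin{align}\label{eq:reduce}
\Delta_d(\pi)\ge\frac1q+\langle h\rangle\ge\frac1q+\sum_{k=0}^{\infty}\big\langle\mathbf{1}_{\{h>k\}}\big\rangle,
\end{align}
where the last step applies superadditivity to the partial sums of $h(t)=\sum_{k\ge0}\mathbf{1}_{\{h(t)>k\}}$.

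Let $t>k$. If $h(t)\le k$, then $h(t)$ is the age of a packet sampled in one of the slots $t-k,\ldots,t$. That packet is either sent in slot $t$ or was delivered in one of the slots $t-k,\ldots,t-1$. By (\ref{eq:indep}), a delivery occurs in slot $u$ with probability $q\,\E[a_r(u)]$. The union bound therefore gives
\begin{align}\label{eq:union}
\Prob(h(t)\le k)\le\min\left\{\sum_{u=t-k}^{t}\E[a_s(u)],\ \ \E[a_r(t)]+q\sum_{u=t-k}^{t-1}\E[a_r(u)]\right\}.
\end{align}
We sum over $t\le T$ and bound each of the first $k$ probabilities by one, to get
\begin{align}
\frac1T\sum_{t=1}^T\Prob(h(t)\le k)\le\frac kT+\min\big\{(k+1)\,\nu_{s,d}(\pi;T),\ (1+kq)\,\nu_{r,d}(\pi;T)\big\}.
\end{align}
Since $\pi$ is feasible, letting $T\to\infty$ shows that the $k$th term of the series in (\ref{eq:reduce}) is at least the $k$th term of the series in (\ref{eq:series}). Taking the infimum over $\pi$ proves (\ref{eq:series}).

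For $0<a\le1$ and $b>0$, the function $x\mapsto(1-a-bx)^+$ is convex, so the trapezoidal rule overestimates its integral over $[0,\infty)$. That is,
\begin{align}
\sum_{k=0}^{\infty}(1-a-bk)^+\ge\frac{1-a}{2}+\frac{(1-a)^2}{2b}.
\end{align}
Keeping one entry of the minimum in (\ref{eq:series}) at a time, we conclude that $2\Delta_d^*\ge2/q+(1-a)+(1-a)^2/b$ for $(a,b)=(f_s,f_s)$ and for $(a,b)=(f_r,qf_r)$. After expanding, these are the two inequalities in (\ref{eq:two}).
\end{proof}

\subsection{Proof of Theorem~\ref{th:main}}
\begin{proof}
We condition on $(R,Q)$ and apply Lemma~\ref{lem:upper} with $W=R+Q-1$. By (\ref{eq:R}) and (\ref{eq:Q}), the two rates over any horizon $T$ are at most $\E[1/R]=f_s$ and $\E[1/(qQ)]=f_r$, and the average age is at most $\E[R]+\E[Q]-1+1/q$.

Let $x\ge1$ and $m=\lfloor x\rfloor$, and let $N\in\{m,m+1\}$ be random with $\E[1/N]=1/x$. Both values of $N$ satisfy $N=2m+1-m(m+1)/N$, so
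\begin{align}
\E[N]=2m+1-\frac{m(m+1)}{x}=x+\frac{(x-m)(m+1-x)}{x}\le x+\frac14.
\end{align}
Applying this to $R$ and to $Q$ gives
\begin{align}\label{eq:up}
\Delta_d(\pi_{d,4};T)\le\frac1{f_s}+\frac1{qf_r}+\frac1q-\frac12.
\end{align}
On the other hand, the sum of the two inequalities in (\ref{eq:two}) is
\begin{align}\label{eq:low}
4\Delta_d^*\ge\frac1{f_s}+\frac1{qf_r}+\frac2q+\frac{(1-q)f_r}{q}.
\end{align}
Together, (\ref{eq:up}) and (\ref{eq:low}) prove (\ref{eq:main}). The long-term statements follow by letting $T\to\infty$.
\end{proof}

\end{document}
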